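# Random Independence Weights Identify the Minimal Stable Variable Set with an Optimal Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence-driven importance weighting reweights a sample to make the covariates independent and then selects variables by weighted least squares. Xu et al. (2022) analyzed it as a way of finding the minimal stable variable set. Their guarantee for relevant variables is existential: the weighting may depend on the variable and on the unknown regression function, and the coefficient has no lower bound. We prove that one random weighting, drawn without the responses, identifies the whole set almost surely. For a regression function of $s$ variables with Sobolev smoothness $\alpha$, every variable of influence at least $\kappa$ receives a coefficient of order at least $\kappa^{1+s/(2\alpha)}$. This exponent is optimal, even among bounded weightings chosen with knowledge of the function. We also remove the need to estimate the weighting function consistently. For $\alpha>s/2$ and an unknown covariate density bounded above and below, one weighted linear regression recovers the set from $O(\kappa^{-2-s/\alpha})$ samples in fixed dimension. A matching lower bound holds for all weights that do not use the responses. Refitting on the selected variables attains the minimax risk under covariate shift.

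## 1 Introduction

Under covariate shift, the regression function $f(x)=\mathbb E[Y\mid X=x]$ is shared by training and test data, while the law of $X$ changes. A predictor that uses only the variables on which $f$ depends is unaffected by changes in the others. These variables form the *minimal stable variable set* $S$.

Independence-driven importance weighting (IW) looks for $S$ in two steps. It finds weights under which the covariates are independent, and it then runs weighted least squares (WLS). Xu et al. (2022) state three results about this method.

- Every independence weighting gives coefficient zero to each variable outside $S$ (their Theorem 5.1).
- For each variable in $S$, some independence weighting gives it a nonzero coefficient (their Theorem 5.2).
- If the weighting function is estimated with $L^2$ error $\epsilon$, the coefficients have error of order $n^{-1/2}+\epsilon$ (their Theorem 5.3).

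These results do not yet give a selection procedure. The second provides no way of finding the weighting and no margin to compare with the third. It also fails under the centering constraint in its statement (Example 3.1). The third needs an accurate estimate of a $d$-dimensional density ratio. This paper addresses each of these points.

### 1.1 Overview of Results

We drop the centering constraint, fit an intercept, and multiply each marginal of an independence weighting by a random density.

**Theorem 1.1** (Informal version of Theorems 5.1 and 5.2). *An arbitrarily small random perturbation of any independence weighting almost surely has nonzero WLS coefficients exactly on $S$. This needs only positivity and finite second moments. On Sobolev classes, a suitable perturbation gives every variable of influence at least $\kappa$ a coefficient of order at least $\kappa^{1+s/(2\alpha)}$ with high probability. In the worst case no bounded independence weighting does better.*

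We then compute sample weights by a convex projection that uses only the covariates.

**Theorem 1.2** (Informal version of Theorems 5.3–5.5). *Let $\alpha>s/2$, and let the covariate density be unknown but bounded above and below. With high probability, one WLS fit excludes every variable outside $S$ and includes every variable of influence at least $Cn^{-\alpha/(2\alpha+s)}$. No bounded number of fits with response-free weights has a better rate. Without any condition on the influences, refitting gives excess test risk $O(n^{-2\alpha/(2\alpha+s)})$. With ideal weights, all of this holds for every $\alpha>0$.*

Even with our margin in hand, the error bound of Xu et al. would need $\epsilon=O(n^{-1/2})$ to reach this rate. For $\alpha>s/2$ we need no condition on $\epsilon$.

### 1.2 Related Works

**Independence-driven IW.** The standard algorithms are due to Kuang et al. (2020) and Shen et al. (2020). Yu et al. (2023) add a sparsity constraint. Yu et al. (2025) average weights to reduce $\epsilon$, which remains in their coefficient bound. We know of no earlier optimal margin or optimal recovery rate for these methods with nonparametric $f$.

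**Random changes of distribution.** Exposing relevant Boolean variables by random product reweighting is the *skewing* idea of Page and Ray (2003), analyzed by Hellerstein et al. (2009). Kalai et al. (2009) study learning under randomly perturbed product distributions.

The closest result to our Theorem 5.1 is by Cornacchia et al. (2025). For Boolean inputs under a random bias, they bound first-order coefficients below in terms of influences, using the Carbery–Wright inequality. We use that inequality in the same way. They also treat Gaussian single-index models under a random shift. Our result covers arbitrary marginals and every square-integrable $f$, and determines the optimal margin on smoothness classes. The principle that a generic test function detects a nonzero conditional moment goes back to Bierens (1990) and Stinchcombe and White (1998).

**Balancing weights.** Our weight estimation step adapts calibration (Deville and Särndal, 1992) and kernel balancing (Huang et al., 2006; Wong and Chan, 2018; Hirshberg and Wager, 2021). Huling et al. (2024) use balancing to make a treatment independent of covariates. Comparing the fitted weights with the true density ratio is a standard argument in that literature. Here it supplies the accuracy that our margin requires.

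**Feature selection.** Comminges and Dalalyan (2012) study nonparametric selection by unrestricted procedures. With a known design, quadratic statistics can detect weaker signals than a bounded number of linear measurements (Ingster, 1993). The prediction rate in Theorem 1.2 is the classical minimax rate (Stone, 1982). What is new is that selection by a single linear regression suffices to attain it.

## 2 Preliminaries

**Notations.** Let $P$ be the training law of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $Y$ integrable. We identify variables with their indices. The sample $(x^{(a)},y^{(a)})_{a\le n}$ is i.i.d., and $\hat{\mathbb E}$ is its empirical mean. Write $\|h\|_n^2=\hat{\mathbb E}h^2$ and $\|h\|_P^2=\mathbb Eh^2$. A test law has $P^{\rm te}_X\ll P_X$ and the same conditional law of $Y$ given $X$.

Let $\mathcal W_{\rm ind}$ be the set of functions $w>0$ for which $Q=wP_X$ is a product probability measure. Let $\beta_w(X_i)$ be the slope on $X_i$ in the population WLS regression of $Y$ on $(1,X)$. For $w\in\mathcal W_{\rm ind}$ with finite weighted second moments,

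$$\beta_w(X_i)=\frac{\operatorname{Cov}_Q(X_i,f)}{\operatorname{Var}_Q(X_i)}.\tag{1}$$

**Basic assumption.** We use the following form of strict positivity throughout.

**Assumption 2.1.** $P_X$ has the same null sets as the product of its marginals, and no $X_j$ is almost surely constant.

## 3 Minimal Stable Variable Set and Influences

The set $S$ is the smallest $U\subseteq[d]$ such that $f$ is almost surely a function of $X_U$. Fix $w_0\in\mathcal W_{\rm ind}$ with $\mathbb E[w_0(\|X\|^2+Y^2)]<\infty$, and put $\nu=w_0P_X=\bigotimes_j\nu_j$. Write $\|\cdot\|_2$ for the norm of $L^2(\nu)$.

**Definition 3.1** (Influence). Let $A_i$ integrate out $x_i$ against $\nu_i$. Set $u_i=f-A_if$. The *influence* of $X_i$ is $I_i=\|u_i\|_2$.

The $A_i$ are commuting orthogonal projections, and $\nu$ has the same null sets as $P_X$. Hence

$$S=\{i:I_i>0\},\qquad \Big\|f-\prod_{i\notin U}A_if\Big\|_2^2\le\sum_{i\notin U}I_i^2.\tag{2}$$

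The class $\mathcal W_\perp$ of Xu et al. additionally requires $\mathbb E_QX=0$. Their Theorem 5.2 does not hold for that class.

**Example 3.1.** Let $X$ be uniform on $[-1,1]^2$ and $Y=X_1X_2$, so that $S=\{1,2\}$. For every centered product law $Q$,
$$\mathbb E_Q[X_1Y]=\mathbb E_Q[X_1^2]\,\mathbb E_Q[X_2]=0,$$
and likewise for $X_2$. Both coefficients vanish for every $w\in\mathcal W_\perp$.

The proof in their paper uses (1) and does not enforce centering, so $\mathcal W_{\rm ind}$ is the natural replacement. Even there, no fixed weighting works for all $f$: it misses $(x_1-\mathbb E_QX_1)(x_2-\mathbb E_QX_2)$. We therefore randomize.

## 4 Randomized Independence-driven IW Algorithms

### 4.1 Random Weighting Functions

For each $j$, choose an orthonormal basis $e_{j,0}=1,e_{j,1},\dots$ of $L^2(\nu_j)$ consisting of bounded functions. Such a basis exists by Gram–Schmidt. Choose amplitudes $t_{j,k}\ge0$ with
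$$\sum_{k\ge1}t_{j,k}|e_{j,k}(x)|\le\rho\le\tfrac12\quad\text{for all }x.$$
They can all be positive: take $t_{j,k}=\rho2^{-k}/\|e_{j,k}\|_\infty$.

**Definition 4.1** (Random weighting). For independent $\xi_{j,k}$ uniform on $[-1,1]$, put

$$q_j=1+\sum_{k\ge1}t_{j,k}\xi_{j,k}e_{j,k},\qquad q(x)=\prod_jq_j(x_j),\qquad w=w_0q.$$

Each $q_j$ is a probability density with respect to $\nu_j$ and takes values in $[1-\rho,1+\rho]$. Thus $w\in\mathcal W_{\rm ind}$, and $w/w_0$ is uniformly close to one when $\rho$ is small.

For $h\in L^2(\nu)$ with coefficients $\hat h(\mathbf k)$ in the tensor basis, define

$$[h]^2:=\mathbb E_\xi\Big(\int hq\,d\nu\Big)^2=\sum_{\mathbf k}\hat h(\mathbf k)^2\prod_{j:k_j\ne0}\frac{t_{j,k_j}^2}{3}.\tag{3}$$

The equality follows from the orthogonality of distinct monomials in $\xi$ and dominated convergence. If all amplitudes are positive, $[\cdot]$ is a norm.

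**Haar weighting.** When $\nu$ is Lebesgue measure on $[0,1]^d$, we use the Haar basis. Its functions of level $l\ge0$ have disjoint supports and supremum $2^{l/2}$. The *Haar weighting of depth $L\ge1$* gives each function of level $l$ the amplitude

$$t_0=\frac1{8d},\qquad t_l=\frac{2^{-L/2}}{8d}\quad(1\le l<L),\qquad t_l=0\quad(l\ge L).$$

Since $\sum_{l<L}2^{(l-L)/2}<3$, we may take $\rho=1/(2d)$. Then $q\le2$, and every marginal variance of $Q=q\nu$ is at least $1/24$.

### 4.2 Weight Estimation and Weighted Least Squares

Suppose $X\in[0,1]^d$. Fix a product target $Q$ and an integer $1\le s\le d$. Put
$$z_0=1,\qquad z_j=X_j-\mathbb E_QX_j,\qquad G=\mathbb E_Q[zz^\top].$$
For each $T\subseteq[d]$ of size $s$, let $k_T$ be a measurable kernel in the variables $x_T$ with $k_T(x,x)\le1$. Let $(\mathcal H_T,\|\cdot\|_T)$ be its reproducing kernel Hilbert space, assumed separable.

Let $\mathcal C$ be the set of $\gamma\in[0,M]^n$ such that, for all $0\le i,j\le d$ and all $T$,

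$$\big|\hat{\mathbb E}[\gamma z_iz_j]-G_{ij}\big|\le\eta,\qquad \sup_{\|g\|_T\le1}\big|\hat{\mathbb E}[\gamma z_ig]-\mathbb E_Q[z_ig]\big|\le\eta.\tag{4}$$

These are linear and second-order cone constraints, so $\mathcal C$ is closed and convex.

**Algorithm 1.** The inputs are a target $Q$, a bound $M$, a tolerance $\eta$, a threshold, and a pilot function $\hat w$ with values in $[0,M]$. The choice $\hat w=0$ is allowed.

1. Let $\gamma$ be the Euclidean projection of $(\hat w(x^{(a)}))_{a\le n}$ onto $\mathcal C$.
2. Regress $Y$ on $(1,X)$ with weights $\gamma$, obtaining slopes $\hat\beta_1,\dots,\hat\beta_d$.
3. Return the set $\hat S$ of indices for which $|\hat\beta_i|$ exceeds the threshold.

If $\mathcal C$ is empty or the regression is singular, return the empty set.

## 5 Theoretical Analysis

### 5.1 Population Level Properties

**Theorem 5.1** (Simultaneous identification). *Let $w$ be as in Definition 4.1, let $s\ge\max(1,|S|)$, and let $\delta\in(0,1)$.*

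1. *For every draw, $\beta_w(X_i)=0$ for all $i\notin S$.*
2. *With probability at least $1-\delta$, for all $i\in S$,*
$$|\beta_w(X_i)|\ge\Big(\frac{\delta}{C_0s(s+1)}\Big)^{s+1}\frac{[X_i-\mathbb E_\nu X_i]\,[u_i]}{3\operatorname{Var}_\nu(X_i)},$$
*where $C_0$ is an absolute constant.*
3. *If all amplitudes are positive, then $\{i:\beta_w(X_i)\ne0\}=S$ almost surely.*

Part 1 is the argument of Xu et al. Parts 2 and 3 replace their existence statement and require no smoothness.

For the next result, $\nu$ is Lebesgue measure on $[0,1]^d$. For $\alpha>0$, let $\mathcal F(s,\alpha,R)$ consist of the functions $f(x)=F(x_T)$ with $|T|=s$ and

$$\|F\|_{H^\alpha}^2:=\int_{\mathbb R^s}(1+|\omega|^2)^\alpha|\hat F(\omega)|^2d\omega\le R^2.$$

**Theorem 5.2** (Optimal margin).

1. *For $0<\kappa\le R$ there is a depth $L$, with $2^L\asymp_{s,\alpha}(R/\kappa)^{1/\alpha}$, such that the following holds for every $f\in\mathcal F(s,\alpha,R)$. With probability at least $1-\delta$ over the Haar weighting, every $i$ with $I_i\ge\kappa$ satisfies*
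$$|\beta_w(X_i)|\ge\Delta(\kappa):=c_1d^{-(s+1)}\kappa\,(\kappa/R)^{s/(2\alpha)},$$
*where $c_1>0$ depends only on $s,\alpha,\delta$.*
2. *There are $c,C>0$, depending only on $s,\alpha$, such that for $0<\kappa\le cR$ some $f\in\mathcal F(s,\alpha,R)$ has $I_1=\kappa$ and*
$$|\beta_w(X_1)|\le C\frac W\lambda\,\kappa\,(\kappa/R)^{s/(2\alpha)}$$
*for every independence weighting whose target has density at most $W$ and marginal variances at least $\lambda$.*

**Remark 5.1.** Part 2 allows weights chosen with knowledge of $f$, so drawing them blindly loses nothing in the exponent. The amplitudes $t_l=2^{-l/2}/(4d(l+1)^2)$ do not involve $s$, $\alpha$ or $\kappa$. By the same proof they give the bound in part 1 up to a factor $L^{-2s}$.

### 5.2 Non-asymptotic Properties

**Assumption 5.1** (Bounded model, sub-Gaussian noise). $X\in[0,1]^d$, $|f|\le B$ and $|S|\le s$. The noise $e=Y-f(X)$ satisfies $\mathbb E[\exp(ve)\mid X]\le\exp(v^2\sigma^2/2)$ for all $v\in\mathbb R$.

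**Theorem 5.3** (Coefficient error). *Suppose Assumption 5.1 holds. Let $Q=wP_X$ be a product law with $w\le M$ and marginal variances at least $\lambda>0$. Let the pilot be fixed, with $\epsilon=\|\hat w-w\|_P$. Put*

$$\tau=\log\frac{8(d+1)^{s+1}}\delta,\qquad\eta=4\sqrt{\frac{M\tau}n},\qquad\epsilon_n=\epsilon+M\sqrt{\frac{2\tau}n},$$

*and suppose $(d+1)\eta\le\lambda/2$. For each $T$ and $g\in\mathcal H_T$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\max_i|\hat\beta_i-\beta_w(X_i)|\le\frac2\lambda\left\{\eta\Big(\sigma+2B\sqrt{\tfrac{s+1}\lambda}+3\|g\|_T\Big)+\epsilon_n\|f-g\|_P\right\}.\tag{5}$$

**Remark 5.2.** The function $g$ appears only in the analysis. Taking $g=0$ gives the order $n^{-1/2}+\epsilon$ obtained by Xu et al. If $f\in\mathcal H_T$, taking $g=f$ removes $\epsilon$. If $f$ merely lies in the $L^2(P)$ closure of $\mathcal H_T$, the coefficients are still consistent for any pilot.

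**Assumption 5.2** (Overlap and smoothness). $X$ has a density $p$ with $1/M_0\le p\le M_0$, and $f\in\mathcal F(s,\alpha,R)$. A fixed function $\hat w_0$ with values in $[0,M_0]$ satisfies $\|\hat w_0-1/p\|_P\le\epsilon_0\le M_0$.

The last condition always holds with $\hat w_0=0$ and $\epsilon_0=M_0$. No regularity of $p$ is assumed.

Choose $r\ge\alpha$ with $r>s/2$, and let each $k_T$ be the kernel of $H^r(\mathbb R^s)$, normalized to have diagonal one. Given $\kappa$, draw the Haar weighting of Theorem 5.2. Run Algorithm 1 with target $q\nu$, bound $M=2M_0$, pilot $q\hat w_0$, the tolerance of Theorem 5.3, and threshold $\Delta(\kappa)/2$.

Finally, let $\hat f$ be the ordinary least squares fit on piecewise polynomials in $x_{\hat S}$. These have degree at most $\lfloor\alpha\rfloor$ in each variable, on the dyadic grid of side $h\asymp(\kappa/R)^{1/\alpha}$ specified in Appendix B.2.

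**Theorem 5.4** (Recovery and covariate-shift generalization). *Under Assumptions 5.1 and 5.2, put*

$$\omega_n=n^{-\alpha/(2r)}\big(\epsilon_0+n^{-1/2}\big)^{1-\alpha/r},\qquad\kappa_n=C\omega_n^{2\alpha/(2\alpha+s)}.$$

*There are $C,C',n_0$, depending only on $d,s,\alpha,r,R,B,\sigma,M_0,\delta$, such that for $n\ge n_0$ the procedure with $\kappa=\kappa_n$ has both of the following properties with probability at least $1-3\delta$.*

1. *$\{i:I_i\ge\kappa_n\}\subseteq\hat S\subseteq S$.*
2. *For every $\Gamma$ and every test law under which $X_S$ has density at most $\Gamma$,*
$$\mathbb E_{P^{\rm te}}(\hat f-f)^2\le C'\Gamma\kappa_n^2.$$

*In particular, $\kappa_n\asymp n^{-\alpha/(2\alpha+s)}$ if $r=\alpha>s/2$, whatever the pilot. The same holds for every $\alpha>0$ if $\epsilon_0=O(n^{-1/2})$.*

**Remark 5.3.** For $r=\alpha$, comparing (5) with $\Delta(\kappa)$ shows that
$$n\ge C''M_0\,d^{2s+2}\log(2d)\,\kappa^{-2-s/\alpha}$$
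suffices for part 1 at level $\kappa\le R$, with $C''$ independent of $d$ and $M_0$. In part 2, the test law of the variables outside $S$ does not enter the bound. The rate $n^{-2\alpha/(2\alpha+s)}$ is minimax even when $S$ is known and there is no shift (Stone, 1982).

An *$m$-measurement selector* chooses $A\in\mathbb R^{m\times n}$ using the covariates and a random seed. It then computes $\hat S$ from the covariates, the seed and $A\mathbf y$, where $\mathbf y$ is the response vector. Any rule based on the coefficients of $k$ WLS fits with response-free weights is such a selector, with $m=k(d+1)$. The weights may be unbounded or signed.

**Theorem 5.5** (Lower bound). *Let $X$ be uniform on $[0,1]^d$, with independent $N(0,\sigma^2)$ noise and $\sigma>0$. Suppose an $m$-measurement selector returns $S$ with probability at least $3/4$ for every $f\in\mathcal F(s,\alpha,R)$ with $|f|\le B$ whose nonzero influences are all at least $\kappa$. If $\kappa\le\kappa_0(s,\alpha,R,B,\sigma,m)$, then*

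$$n\ge c(s,\alpha)\,\frac{\sigma^2R^{s/\alpha}}{m}\,\kappa^{-2-s/\alpha}.$$

## 6 Discussions

**Relationship with the Markov boundary.** Xu et al. leave multi-class outcomes open and suggest that independence-driven IW might approximate the Markov boundary. Appendix A shows that, at the population level, one regression on a randomly coded outcome identifies that boundary exactly.

**Applicable scenarios and limitations.** The matching bounds concern $n$ and $\kappa$ for fixed $d$. We do not claim that the powers of $d$ or $\delta$ are sharp. The overlap constant $M_0$, like the weight bound in earlier work, can be exponential in $d$.

The finite-sample procedure specifies its own product target and uses known bounds on the model parameters. For $\alpha\le s/2$ with no accurate pilot, Theorem 5.4 gives a polynomial rate that we have not shown to be optimal. The selection rate is optimal among the selectors of Theorem 5.5, while the prediction rate is optimal among all estimators.

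## A Identifying the Markov Boundary

Let $Y$ take values in a standard Borel space, with a countable generating $\pi$-system $E_1,E_2,\dots$. Draw independent $\zeta_k$ uniform on $[-1,1]$ and put
$$\tilde Y=\sum_k2^{-k}\zeta_k\mathbf 1\{Y\in E_k\}.$$

**Theorem A.1.** *Suppose $\mathbb E[w_0\|X\|^2]<\infty$ and all amplitudes are positive. Almost surely, the nonzero population slopes in the $w$-weighted regression of $\tilde Y$ occur exactly on the Markov boundary, the smallest $U$ with $Y\perp X\mid X_U$.*

*Proof.* Let $f_k=P(Y\in E_k\mid X)$ and $U^*=\{i:f_k\ne A_if_k\text{ for some }k\}$. By (2) and the $\pi$–$\lambda$ theorem, $Y\perp X\mid X_U$ holds exactly when $U\supseteq U^*$.

For the outcome $\tilde Y$ we have $u_i=\sum_k2^{-k}\zeta_k(f_k-A_if_k)$. This vanishes if $i\notin U^*$. If $i\in U^*$, choose $k$ with $f_k\ne A_if_k$. Given the other $\zeta$'s, at most one value of $\zeta_k$ makes $u_i$ vanish. So $U^*$ is almost surely the minimal stable variable set of $\tilde Y$, and Theorem 5.1 applies. ∎

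## B Omitted Proofs

### B.1 Proof of Theorem 5.1

**Lemma B.1.** *Let $\mathsf A=\sum_ka_k\xi_k$ and $\mathsf B=\sum_kb_k\xi_k$, where the coefficients are absolutely summable and the $\xi_k$ are independent and uniform on $[-1,1]$. For every affine function $\mathsf L$ of $\xi$ of the same kind,*
$$\mathbb E(\mathsf L-\mathsf A\mathsf B)^2\ge\tfrac25\,\mathbb E\mathsf A^2\,\mathbb E\mathsf B^2.$$

*Proof.* The product $\mathsf A\mathsf B$ is even in $\xi$, so it is uncorrelated with $\mathsf L$. The left side is therefore at least $\operatorname{Var}(\mathsf A\mathsf B)$.

Put $D=\sum_ka_k^2b_k^2$ and $O=\sum_{k<l}(a_kb_l+a_lb_k)^2$. Then $O+2D=|a|^2|b|^2+\langle a,b\rangle^2$. Since $\mathbb E\xi_k^2=1/3$ and $\operatorname{Var}(\xi_k^2)=4/45$,

$$\operatorname{Var}(\mathsf A\mathsf B)=\frac O9+\frac{4D}{45}\ge\frac2{45}(O+2D)\ge\frac2{45}|a|^2|b|^2=\frac25\,\mathbb E\mathsf A^2\,\mathbb E\mathsf B^2.\qquad∎$$

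*Proof of the theorem.* If $i\notin S$, then $X_i$ and $f$ are independent under $Q=q\nu$. Part 1 follows from (1).

Fix $i\in S$. Put $\mu_i=\mathbb E_\nu X_i$ and $c_i(\xi)=\operatorname{Cov}_Q(X_i,f)$. Condition on all $\xi_{j,k}$ with $j\ne i$, and define

$$\phi(x_i)=\int u_i\prod_{j\ne i}q_j\,d\nu_{-i}.$$

Then $\int\phi\,d\nu_i=0$. Since $A_if$ is independent of $X_i$ under $Q$,

$$c_i=\int(x_i-\mu_i)\phi\,q_i\,d\nu_i-\Big(\int(x_i-\mu_i)q_i\,d\nu_i\Big)\Big(\int\phi\,q_i\,d\nu_i\Big).$$

The first term is affine in $(\xi_{i,k})_k$. The two factors of the second are linear forms, because $x_i-\mu_i$ and $\phi$ have $\nu_i$-mean zero. The coefficients are absolutely summable by the bound on the amplitudes. The last factor equals $\int u_iq\,d\nu$. Lemma B.1, followed by averaging over the remaining $\xi$'s, gives

$$\mathbb Ec_i^2\ge\tfrac25[X_i-\mu_i]^2[u_i]^2.\tag{6}$$

We may assume the right side is positive, as otherwise part 2 is trivial for this $i$.

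Truncate each series $q_j$ after $N$ terms. The resulting covariance $c_i^{(N)}$ is a polynomial of degree at most $s+1$. Indeed, each $q_j$ with $j\notin S$ integrates to one, each $q_j$ with $j\in S\setminus\{i\}$ enters linearly, and $q_i$ enters at most quadratically.

By dominated convergence, $c_i^{(N)}\to c_i$ pointwise and boundedly in $\xi$. Lemma C.1 and Fatou's lemma give

$$\Pr\big(|c_i|<a(\mathbb Ec_i^2)^{1/2}\big)\le C_0(s+1)a^{1/(s+1)}.$$

Take $a=(\delta/(C_0s(s+1)))^{s+1}$ and a union bound over $S$. We have $\operatorname{Var}_Q(X_i)\le\mathbb E_Q(X_i-\mu_i)^2\le\frac32\operatorname{Var}_\nu(X_i)$ and $\frac23\sqrt{2/5}>\frac13$. Part 2 now follows from (1) and (6).

If all amplitudes are positive, (2) and (3) show that the right side of (6) is positive for every $i\in S$. Letting $\delta\downarrow0$ proves part 3. ∎

### B.2 Proof of Theorem 5.2

Let $V_h(U)$ be the piecewise polynomials in $x_U$, of degree at most $\lfloor\alpha\rfloor$ in each variable, on the dyadic grid of side $h$. Let $\Pi_L$ be the orthogonal projection onto functions constant on dyadic cubes of side $2^{-L}$. With $C_1\ge1$ from Lemma C.3, let $h$ be the largest dyadic number satisfying $C_1Rh^\alpha\le\kappa/4$.

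**Lemma B.2.** *There is an integer $J=J(s,\alpha)\ge0$ such that, with $2^{-L}=2^{-J}h$, the condition $I_i\ge\kappa$ implies $\|\Pi_Lu_i\|_2\ge\kappa/2$.*

*Proof.* The polynomials of the given degree on the unit cube of $\mathbb R^s$ form a finite-dimensional space. So for some $J$, averaging over subcubes of side $2^{-J}$ approximates all of them with relative $L^2$ error at most $1/5$. By scaling, $\|v-\Pi_Lv\|_2\le\|v\|_2/5$ for every $v\in V_h(T)$.

Choose $g\in V_h(T)$ with $\|f-g\|_2\le\kappa/4$. Then $v=g-A_ig$ lies in $V_h(T)$, and $\|u_i-v\|_2\le I_i/4$. Hence

$$\|u_i-\Pi_Lu_i\|_2\le\|u_i-v\|_2+\|v-\Pi_Lv\|_2\le\frac{I_i}4+\frac15\cdot\frac{5I_i}4=\frac{I_i}2.\qquad∎$$

*Proof of part 1.* The range of $\Pi_L$ is spanned by tensor products of constants and Haar functions of level less than $L$. Since $u_i$ depends on at most $s$ variables, (3) and Lemma B.2 give

$$[u_i]\ge\Big(\frac{2^{-L/2}}{8\sqrt3\,d}\Big)^s\frac\kappa2.$$

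The level-zero Haar coefficient of $x-\frac12$ has absolute value $1/4$. Therefore $[X_i-\frac12]\ge1/(32\sqrt3\,d)$. Substitute these bounds and $2^{-L}\asymp_{s,\alpha}(\kappa/R)^{1/\alpha}$ into Theorem 5.1. ∎

For both lower bounds, fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Put $\Psi(x)=\prod_{j\le s}\psi(x_j)$. For an integer $N\ge1$ and coefficients $a$ indexed by $\{0,\dots,N-1\}^s$, define

$$F_a(x)=N^{s/2}\sum_{\mathbf c}a_{\mathbf c}\Psi(Nx-\mathbf c).$$

The supports are disjoint. Thus $\|F_a\|_2=|a|$, and $\|F_a\|_{H^k}\le CN^k|a|$ for $k=\lceil\alpha\rceil$. Hölder's inequality in the Fourier domain gives $\|F_a\|_{H^\alpha}\le C_2N^\alpha|a|$. Also $A_iF_a=0$ for $i\le s$.

Consequently, if $|a|=\kappa\le R/C_2$ and

$$N=\big\lfloor(R/(C_2\kappa))^{1/\alpha}\big\rfloor,\tag{7}$$

then $F_a\in\mathcal F(s,\alpha,R)$, and each of its first $s$ influences equals $\kappa$.

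*Proof of part 2.* Give $a$ a single nonzero entry, equal to $\kappa$. Then $\|F_a\|_1\le\kappa N^{-s/2}$. For every admissible $Q$,
$$|\operatorname{Cov}_Q(X_1,F_a)|\le\mathbb E_Q|F_a|\le W\kappa N^{-s/2}.$$
Now use (1) and (7). ∎

### B.3 Proof of Theorem 5.3

**Concentration.** We have $|z_i|\le1$, $\mathbb Ew^2\le M$, $|g|\le\|g\|_T$ and $\eta\le1$. Apply Lemma C.2 to the following variables:

- $wz_iz_j$, for all $i,j$;
- the Hilbert-valued variables $wz_ik_{T'}(X,\cdot)$, for all $i,T'$;
- $wz_if$, for all $i$;
- $(\hat w-w)^2$ and $(f-g)^2$.

Note that $2M\tau/n+\sqrt{2M\tau/n}\le\eta$. Outside an event of probability $2e^{-\tau}$ for each variable, the vector $(w(x^{(a)}))_a$ belongs to $\mathcal C$, and

$$|\hat{\mathbb E}[wz_if]-\mathbb E_Q[z_if]|\le\eta B,\qquad\|\hat w-w\|_n\le\epsilon_n,$$
$$\|f-g\|_n\le\|f-g\|_P+(B+\|g\|_T)\sqrt{2\tau/n}.$$

For the last two bounds we used $\mathbb Eh^4\le\|h\|_\infty^2\|h\|_P^2$ and completed the square.

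Whenever $\mathcal C$ is nonempty, $\gamma$ is a function of the covariates. The first constraint in (4), with $i=j=0$, gives $\hat{\mathbb E}\gamma^2\le M(1+\eta)\le2M$. Conditionally on the covariates, $\hat{\mathbb E}[\gamma z_ie]$ is therefore sub-Gaussian with variance proxy $2\sigma^2M/n$. Its absolute value is at most $\sigma\eta$ except with probability $2e^{-\tau}$.

In total there are at most
$$(d+1)^2+(d+1)\tbinom ds+2(d+1)+2\le4(d+1)^{s+1}$$
exceptional events. Their union has probability at most $\delta$. We work outside it.

**Error caused by the weights.** Projection onto a closed convex set containing $w$ cannot increase the distance to $w$. Hence $\|\gamma-w\|_n\le\epsilon_n$. Also $(\gamma-w)^2\le M(\gamma+w)$, so $\|\gamma-w\|_n\le2\sqrt M$. Apply the first bound to the first term in the estimate of $\|f-g\|_n$, and the second bound to the second term. This gives

$$|\hat{\mathbb E}[(\gamma-w)z_i(f-g)]|\le\epsilon_n\|f-g\|_P+\eta(B+\|g\|_T).$$

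Now decompose

$$\hat{\mathbb E}[\gamma z_if]-\mathbb E_Q[z_if]=\hat{\mathbb E}[(\gamma-w)z_i(f-g)]+\hat{\mathbb E}[(\gamma-w)z_ig]+\big(\hat{\mathbb E}[wz_if]-\mathbb E_Q[z_if]\big).$$

Both $\gamma$ and $w$ satisfy (4), so the middle term is at most $2\eta\|g\|_T$ in absolute value. Therefore

$$|\hat{\mathbb E}[\gamma z_if]-\mathbb E_Q[z_if]|\le\eta(2B+3\|g\|_T)+\epsilon_n\|f-g\|_P.\tag{8}$$

**Error caused by WLS.** Centering the regressors leaves the slopes unchanged. Let $b=G^{-1}\mathbb E_Q[zf]$, and let $\hat b$ be the empirical coefficient vector for $z$. The matrix $G$ is diagonal with entries at least $\lambda$, and $\lambda\le1/4$. The vector $b$ has at most $s+1$ nonzero entries, and $\lambda|b|^2\le b^\top Gb\le B^2$. Hence $\|b\|_1\le B\sqrt{(s+1)/\lambda}$.

Put $\hat G=\hat{\mathbb E}[\gamma zz^\top]$. By (4), for every vector $v$,
$$\|\hat Gv\|_\infty\ge(\lambda-(d+1)\eta)\|v\|_\infty\ge\tfrac\lambda2\|v\|_\infty.$$
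In particular, $\hat G$ is invertible. The normal equations give

$$\hat G(\hat b-b)=\big(\hat{\mathbb E}[\gamma zf]-\mathbb E_Q[zf]\big)+\hat{\mathbb E}[\gamma ze]-(\hat G-G)b.$$

Bound the three terms by (8), by $\sigma\eta$, and by $\eta\|b\|_1$. Since $\sqrt{(s+1)/\lambda}\ge2$, this proves (5). ∎

### B.4 Proof of Theorem 5.4

Implicit constants may depend on the parameters listed in the theorem. We have $n^{-1/2}\le\omega_n\lesssim n^{-\alpha/(2r)}$, so $\kappa_n\le R$ for large $n$.

**Selection.** Condition on $\xi$. Then $w=q/p\le2M_0$, we may take $\lambda=1/24$, and $\epsilon\le2\epsilon_0$. Put
$$\bar\epsilon=\epsilon_0+n^{-1/2},\qquad\theta=(n^{-1/2}/\bar\epsilon)^{1/r}\le1.$$
Write $f(x)=F(x_T)$, and obtain $g$ by restricting $\hat F$ to $\{|\omega|\le1/\theta\}$. Plancherel's identity and $p\le M_0$ give

$$\|g\|_T\lesssim\theta^{\alpha-r},\qquad\|f-g\|_P\lesssim\theta^\alpha.$$

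For large $n$, Theorem 5.3 then gives, with probability at least $1-\delta$,

$$\max_i|\hat\beta_i-\beta_w(X_i)|\lesssim n^{-1/2}\theta^{\alpha-r}+\bar\epsilon\,\theta^\alpha=2\omega_n.$$

Since $\Delta(\kappa_n)$ is a constant multiple of $C^{1+s/(2\alpha)}\omega_n$, choosing $C$ large makes this error at most $\Delta(\kappa_n)/3$. Theorems 5.1 and 5.2 now prove part 1 with probability at least $1-2\delta$.

**Prediction.** There are at most $2^s$ sets $U$ with $\{i:I_i\ge\kappa_n\}\subseteq U\subseteq S$. We control the least squares fit $\hat f_U$ on $V_h(U)$ for all of them, so no sample splitting is needed.

Let $g\in V_h(T)$ satisfy $\|f-g\|_2\le\kappa_n/4$, and put $g_U=\prod_{i\notin U}A_ig\in V_h(U)$. By (2),
$$\|f-g_U\|_2\le(\sqrt s+\tfrac14)\kappa_n.$$

Equivalence of norms on each cell, together with $p\ge1/M_0$, gives $\|v\|_\infty^2\lesssim h^{-s}\|v\|_P^2$ on $V_h(U)$. Moreover,
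$$\dim V_h(U)\lesssim h^{-s}\lesssim n^{s/(2\alpha+s)}.$$
Apply Lemma C.4 to the outer products of a $P$-orthonormal basis of $V_h(U)$. For large $n$, with probability at least $1-\delta/2$, we get $\|v\|_P^2\le2\|v\|_n^2$ on all these spaces.

Let $\Pi_U$ be the empirical projection onto $V_h(U)$. On the sample, $\hat f_U-g_U=\Pi_U(f-g_U)+\Pi_Ue$. Therefore

$$\mathbb E\|\hat f_U-g_U\|_n^2\le2\|f-g_U\|_P^2+\frac{2\sigma^2\dim V_h(U)}n\lesssim\kappa_n^2,$$

where the last step uses $\kappa_n^{2+s/\alpha}\gtrsim1/n$. Apply Markov's inequality and a union bound, with total failure probability $\delta/2$. The norm comparisons then give $\|\hat f_U-f\|_2^2\le C'\kappa_n^2$ for every such $U$.

On the selection event, $\hat S$ is one of these sets, and $\hat f-f$ depends only on $x_S$. Integrating against a density bounded by $\Gamma$ proves part 2. ∎

### B.5 Proof of Theorem 5.5

Take $N$ as in (7) and put $K=N^s$. For a sign vector $\zeta$, let
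$$f_\zeta=\kappa\sum_{\mathbf c}\zeta_{\mathbf c}\Psi(Nx-\mathbf c).$$
For small $\kappa$, all $f_\zeta$ and the zero function belong to the class in the theorem.

Let $\mathbb P_\zeta$ and $\mathbb P_0$ be the corresponding laws of the covariates, the seed and $A\mathbf y$. The event $\{\hat S=\emptyset\}$ has probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under $\mathbb P_\zeta$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_0)\ge1/2$.

Condition on the covariates and the seed. Let $\Pi$ project onto the row space of $A$, and put $v_{\mathbf c}=(\Psi(Nx^{(a)}-\mathbf c))_{a\le n}$. The conditional divergence is
$$\frac{\kappa^2}{2\sigma^2}\Big|\Pi\sum_{\mathbf c}\zeta_{\mathbf c}v_{\mathbf c}\Big|^2.$$
The vectors $v_{\mathbf c}$ are orthogonal, and $\Pi$ has rank at most $m$. Averaging over uniform signs therefore gives

$$\frac{\kappa^2}{2\sigma^2}\sum_{\mathbf c}|\Pi v_{\mathbf c}|^2\le\frac{\kappa^2m}{2\sigma^2}\|\Psi\|_\infty^2\max_{\mathbf c}n_{\mathbf c},$$

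where $n_{\mathbf c}$ counts the observations in cell $\mathbf c$.

Each count is binomial with mean $n/K$, so $\mathbb E\exp(n_{\mathbf c})\le\exp(2n/K)$. Jensen's inequality yields $\mathbb E\max_{\mathbf c}n_{\mathbf c}\le2n/K+\log K$. Thus

$$\sigma^2\le\kappa^2m\|\Psi\|_\infty^2\,(2n/K+\log K).$$

Since $\kappa^2\log K\to0$ as $\kappa\to0$, the logarithmic term contributes at most $\sigma^2/2$ for small $\kappa$. Hence $n\ge\sigma^2K/(4m\kappa^2\|\Psi\|_\infty^2)$, and (7) completes the proof. ∎

## C Important Lemmas

**Lemma C.1** (Carbery and Wright, 2001, Theorem 8). *There is an absolute constant $C_0$ such that, for $\xi$ uniform on a convex body, every nonzero polynomial $\pi$ of degree at most $D$, and every $a>0$,*
$$\Pr\big(|\pi(\xi)|\le a(\mathbb E\pi^2)^{1/2}\big)\le C_0Da^{1/D}.$$

**Lemma C.2** (Smale and Zhou, 2007, Lemma 2). *Let $Z$ take values in a separable Hilbert space, with $\|Z\|\le K$ and $\mathbb E\|Z\|^2\le v$. For $n$ independent copies, with probability at least $1-2e^{-\tau}$,*
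$$\|\hat{\mathbb E}Z-\mathbb EZ\|\le2K\tau/n+\sqrt{2v\tau/n}.$$

**Lemma C.3** (Dupont and Scott, 1980, applied on each cell). *There is $C_1=C_1(s,\alpha)$ such that, for every $F\in H^\alpha(\mathbb R^s)$ and dyadic $h\le1$, some $g\in V_h([s])$ satisfies*
$$\|F-g\|_{L^2([0,1]^s)}\le C_1h^\alpha\|F\|_{H^\alpha}.$$

**Lemma C.4** (Tropp, 2012, Theorem 1.1). *Let $Z_1,\dots,Z_n$ be i.i.d. positive semidefinite $N\times N$ matrices with mean the identity and norm at most $K$. Then*
$$\Pr\Big(\lambda_{\min}\Big(\frac1n\sum_aZ_a\Big)\le\frac12\Big)\le Ne^{-n/(8K)}.$$
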